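\documentclass[]{article}

\usepackage{enumerate}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{A short proof of consistency for deconvolution with penalised MLE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A density observed through additive noise can be estimated by
maximising the likelihood with a penalty on its second derivative.
Cai, Gu and Kenney gave an almost sure uniform rate of convergence for
this estimate after convolution with the noise. Their proof is long,
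and places conditions on the number of modes and on the growth of the
support. We give a short proof, by rounding the estimate up to a step
function and applying Markov's inequality. It needs neither condition,
works for every error distribution, and gives a smaller constant.
\end{abstract}

\section{Introduction}

Many quantities can only be recorded with error. In the additive model
we observe i.i.d.\ copies $Y_1,\ldots,Y_n$ of $Y=X+\epsilon$, where $X$
has an unknown density $f$, and $\epsilon$ is independent of $X$ with a
known distribution $f_e$. The data then have density $g=f*f_e$, and
deconvolution is the task of recovering $f$ from them.

One approach is to maximise the likelihood with a roughness penalty, as
\citet{GG} and \citet{Silverman} did for data without error.
\citet{LLZ} compute a penalised likelihood estimate of a mixing density
with a functional EM algorithm. \citet{MPS} penalise derivatives of the
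log-density, and prove consistency of a sieve version of their
estimator. Rates of convergence are available for related methods:
\citet{KR} treat a least squares criterion with a derivative penalty,
and \citet{DFPP} treat penalised likelihood over finite mixtures.

\citet{CGK} use the penalty $\int (f'')^2$, and call their estimator
P-MLE. Their main theorem states that the P-MLE on an interval $[l,u]$,
convolved with $f_e$, approximates $g$ uniformly at the almost sure rate
$(\log(n)/n)^{1/32}|u-l|^{1/8}$. The proof combines the
Dvoretzky--Kiefer--Wolfowitz inequality, two auxiliary kernel estimates,
two extremal problems, several lower bounds on Kullback--Leibler
divergence, and a separate argument to bound the roughness of the
estimate. It assumes that $|u-l|=o((n/\log(n))^{1/4})$, and that $g$ has
finitely many local maxima, a condition which those authors expected to
be removable. We know of no other proof of the theorem. (Our comparisons
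are with the 2021 preprint and its appendix. We have not seen the 2025
version cited by \citet{DFPP}.)

In this paper, we replace all of these steps by one union bound and
Taylor's formula. We round the estimate up to a step function
\emph{before} convolving it. Convolution preserves order and integrals,
so nothing needs to be known about the shape or tails of $g$. In the
union bound, we weight each step function by the area under it. A
rounded density has area close to $1$, so no entropy calculation is
needed, and a single inequality controls both the error and the
roughness of the estimate.

The general ideas behind this are classical. Comparing a maximum
likelihood estimate in a convex model with its average with the truth is
a device of \citet{Pfanzagl} and \citet{vdG}, which \citet{Patilea}
extended to misspecified models. Bounding likelihoods by upper envelopes
goes back to \citet{Wald}, and is combined with Markov's inequality by
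\citet{WS}. Union bounds with summable weights underlie the work of
\citet{BC}, and the use of a penalty to pay for passing to a countable
family is developed by \citet{CB}. Our contribution is a combination of
these ideas that makes this theorem elementary. We do not rely on any
result from these papers.

Section~\ref{MethodSection} defines the estimator.
Section~\ref{TheorySection} contains the theorem and its complete proof.
Section~\ref{SupportSection} extends it to supports chosen from the data
and to densities with unbounded support, and
Section~\ref{ConclusionSection} concludes.

\section{Deconvolution by penalised log-likelihood}\label{MethodSection}

We write $(h*f_e)(y)=\E h(y-\epsilon)$, so the error need not have a
density. The map $h\mapsto h*f_e$ is linear, and preserves order and
integrals. Let $\mathcal H$ be the space of integrable, continuously
differentiable functions $h$ on $\R$ such that $h'$ is locally
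absolutely continuous and
$$\psi(h)=\int h''(x)^2\,dx<\infty.$$
Note that $\sqrt{\psi}$ is a seminorm, and is positive on densities.

For sample size $n$, the estimate is supported on a given set $S_n$.
Usually $S_n=[l,u]$, with endpoints that may depend on $n$, but as in
the appendix of \citet{CGK}, we allow any Borel set of finite Lebesgue
measure $|S_n|$. Let $\mathcal F_n$ be the convex set of densities in
$\mathcal H$ that vanish outside $S_n$. For an interval, this imposes
the boundary conditions $h=h'=0$ at $l$ and $u$. A P-MLE is any
$\hat f_n\in\mathcal F_n$ at which
\begin{equation}\label{objective}
\sum_{i=1}^n\log\bigl((h*f_e)(Y_i)\bigr)-\lambda_n\psi(h)
\end{equation}
attains a finite maximum over $h\in\mathcal F_n$. We write
$\hat g_n=\hat f_n*f_e$. Nothing below changes if the members of
$\mathcal H$ are required to be twice continuously differentiable.

As in Section~2 of \citet{CGK}, the chosen support is assumed to contain
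the true one:
\begin{equation}\label{support}
f\in\mathcal F_n\quad\textrm{for all sufficiently large }n.
\end{equation}
In particular, there is a constant $w>0$ with $|S_n|\geqslant w$ for
these $n$. Almost surely $g(Y_i)>0$ for all $i$, so \eqref{objective} is
finite at $h=f$.

\section{Theory}\label{TheorySection}

\begin{theorem}\label{MainTheorem}
Let $f$ be a twice continuously differentiable density
satisfying~\eqref{support}, and let $f_e$ be any error distribution. Let
$C_1>0$ and
$\lambda_n=C_1n^{\frac78}\log(n)^{\frac18}\sqrt{|S_n|}$. Then almost
surely, for all sufficiently large $n$, every P-MLE satisfies
$$\norm{\hat g_n-g}_\infty<
C_2\,n^{-\frac1{32}}|S_n|^{\frac18}\log(n)^{\frac1{32}},
\qquad\textrm{where }C_2=2C_1^{\frac14}\psi(f)^{\frac9{20}}.$$
\end{theorem}

\citet{CGK} take
$C_1=2^{\frac{31}{20}}3^{-\frac1{10}}5^{\frac3{20}}
\psi(f)^{-\frac45}\psi(g)^{-\frac1{10}}$. For this choice we get
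$$C_2=2^{\frac{111}{80}}3^{-\frac1{40}}5^{\frac3{80}}
\psi(f)^{\frac14}\psi(g)^{-\frac1{40}}.$$
Their $C_2$ has the same powers of $\psi(f)$ and $\psi(g)$, with a
numerical factor exceeding
$2^{\frac{179}{80}}3^{\frac9{40}}5^{\frac{27}{80}}$. Thus
Theorem~\ref{MainTheorem} contains their theorem, including its explicit
constants.

The proof has three steps.
\begin{enumerate}[1.]
\item Every candidate density lies just below a step function from a
  fixed countable family.
\item Markov's inequality bounds the likelihood ratios of all these step
  functions at once.
\item Comparing $\hat f_n$ with $(\hat f_n+f)/2$ then bounds
  $\norm{\hat g_n-g}_1$ and $\psi(\hat f_n)$ together, and these two
  quantities control $\norm{\hat g_n-g}_\infty$.
\end{enumerate}

\subsection{Preliminary Results}

We need two standard inequalities of Landau--Kolmogorov type.

\begin{lemma}\label{Taylor}
\begin{enumerate}[(i)]
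\item Every $h\in\mathcal H$ is bounded, and for all $a>0$,
$$\norm{h*f_e}_\infty\leqslant
\frac{\norm{h*f_e}_1}{2a}+\frac{a^{3/2}}{4}\sqrt{\psi(h)}.$$
\item If $h\in\mathcal F_n$, then
$\norm{h'}_1\leqslant 2+\frac14\bigl(|S_n|+\psi(h)\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both parts come from Taylor's formula
\begin{equation}\label{TaylorFormula}
h(x+s)-h(x)-sh'(x)=\int_0^s(s-z)h''(x+z)\,dz.
\end{equation}
(i) By Cauchy--Schwarz, the right-hand side has absolute value at most
$\sqrt{|s|^3\psi(h)/3}$. Averaging over $s\in[-a,a]$, and using
$\frac{2}{5\sqrt3}<\frac14$, gives
$$\left|h(x)-\frac1{2a}\int_{-a}^a h(x+s)\,ds\right|
\leqslant\frac{a^{3/2}}4\sqrt{\psi(h)}.$$
So $h$ is bounded. Putting $x=y-\epsilon$ and taking expectations gives
the same inequality with $h*f_e$ in place of $h$ on the left, which
proves (i).

(ii) Setting $s=1$ in~\eqref{TaylorFormula} and taking $L^1$ norms gives
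$\norm{h'}_1\leqslant2+\frac12\norm{h''}_1$. The derivatives of $h$
vanish almost everywhere on $\{h=0\}$, so
$\norm{h''}_1\leqslant\sqrt{|S_n|\psi(h)}
\leqslant\frac12(|S_n|+\psi(h))$.
\end{proof}

\subsection{Constructing the step functions}

Let $\delta=n^{-1/3}$ and $m=\lceil|S_n|/\delta\rceil$, so that
\begin{equation}\label{cells}
|S_n|\leqslant m\delta\leqslant|S_n|+1.
\end{equation}
Enlarge $S_n$ to a set of measure $m\delta$, and cut this set, from left
to right, into pieces $I_1,\ldots,I_m$ of measure $\delta$. Let
$\mathcal V_n$ be the family of step functions
$$v=\delta\sum_{j=1}^m k_j1_{I_j},\qquad
k_1,\ldots,k_m\in\{1,2,3,\ldots\}.$$

\begin{lemma}\label{Rounding}
For every $h\in\mathcal F_n$ there is some $v\in\mathcal V_n$ with
$v\geqslant h$ and
$$\int(v-h)\leqslant3\delta\bigl(1+|S_n|+\psi(h)\bigr).$$
\end{lemma}

\begin{proof}
Take $k_j=\lfloor\sup_{I_j}h/\delta\rfloor+1$. On $I_j$ we have
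$0\leqslant v-h\leqslant\delta+\sup_{I_j}h-\inf_{I_j}h$. Since the
pieces are ordered, the oscillations $\sup_{I_j}h-\inf_{I_j}h$ sum to at
most $\norm{h'}_1$. Hence
$\int(v-h)\leqslant\delta(m\delta+\norm{h'}_1)$, and the result follows
from~\eqref{cells} and Lemma~\ref{Taylor}(ii).
\end{proof}

For a bounded function $v\geqslant0$, define
$$r_v=\frac{2(v*f_e)}{v*f_e+g},$$
with $0/0=0$. This ratio lies in $[0,2]$, and is non-decreasing in $v$.

\begin{lemma}\label{Markov}
Almost surely, for all sufficiently large $n$ and all
$v\in\mathcal V_n$,
$$\frac1n\sum_{i=1}^n\log r_v(Y_i)\leqslant\E r_v(Y)-1+\delta\int v.$$
\end{lemma}

\begin{proof}
For fixed $v$, we have
$\E\prod_{i=1}^nr_v(Y_i)=(\E r_v(Y))^n\leqslant e^{n(\E r_v(Y)-1)}$. By
Markov's inequality, the bound fails for this $v$ with probability at
most $e^{-n\delta\int v}$. This equals $e^{-(k_1+\cdots+k_m)}$, because
$n\delta^3=1$. The probability that the bound fails for some $v$ is
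therefore at most
$$\sum_{k_1,\ldots,k_m\geqslant1}e^{-(k_1+\cdots+k_m)}=(e-1)^{-m}.$$
Since $m\geqslant wn^{1/3}$ for large $n$, this is summable in $n$, and
the Borel--Cantelli lemma applies.
\end{proof}

\subsection{Proving Consistency}

\begin{proposition}\label{Basic}
Almost surely, for all sufficiently large $n$, whatever the value of
$\lambda_n>0$, every P-MLE satisfies
\begin{equation}\label{BasicInequality}
\norm{\hat g_n-g}_1^2+
\frac{2\lambda_n}{n}\bigl(\psi(\hat f_n)-\psi(f)\bigr)
\leqslant40\delta\bigl(1+|S_n|+\psi(\hat f_n)\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Let $v\geqslant\hat f_n$ be given by Lemma~\ref{Rounding}, and let
$\eta=\int(v-\hat f_n)$. The density $(\hat f_n+f)/2$ lies in
$\mathcal F_n$, so its penalised log-likelihood is at most that of
$\hat f_n$. By convexity of $\psi$, this gives
\begin{equation}\label{lower}
\frac{\lambda_n}{2n}\bigl(\psi(\hat f_n)-\psi(f)\bigr)
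\leqslant\frac1n\sum_{i=1}^n
\log\frac{2\hat g_n(Y_i)}{\hat g_n(Y_i)+g(Y_i)}
\leqslant\frac1n\sum_{i=1}^n\log r_v(Y_i).
\end{equation}
By Lemma~\ref{Markov}, the right-hand side is at most
$\int r_vg-1+\delta(1+\eta)$.

For $b\geqslant0$, the function $x\mapsto2xb/(x+b)$ is Lipschitz on
$[0,\infty)$ with constant $2$. Since $\norm{v*f_e-\hat g_n}_1=\eta$, we
get
$$\int r_vg\leqslant\int\frac{2\hat g_ng}{\hat g_n+g}+2\eta
=1-\frac12\int\frac{(\hat g_n-g)^2}{\hat g_n+g}+2\eta
\leqslant1-\frac14\norm{\hat g_n-g}_1^2+2\eta,$$
where the last step is Cauchy--Schwarz with $\int(\hat g_n+g)=2$.
Substituting into~\eqref{lower},
$$\frac14\norm{\hat g_n-g}_1^2+
\frac{\lambda_n}{2n}\bigl(\psi(\hat f_n)-\psi(f)\bigr)
\leqslant2\eta+\delta(1+\eta)\leqslant3\eta+\delta.$$
The bound on $\eta$ in Lemma~\ref{Rounding} now
gives~\eqref{BasicInequality}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{MainTheorem}]
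Let
$$D=\norm{\hat g_n-g}_1,\qquad
R=\frac{\psi(\hat f_n)}{\psi(f)},\qquad
t=\frac{\lambda_n\psi(f)}n
=C_1\psi(f)\left(\frac{\log(n)}n\right)^{\frac18}\sqrt{|S_n|}.$$
We must show that $\norm{\hat g_n-g}_\infty<2\psi(f)^{1/5}t^{1/4}$.
Since $\delta=n^{-1/3}$ and $|S_n|\geqslant w$, we have $\delta=o(t)$
and $\delta|S_n|=o(t^2)$. For large $n$, the right-hand side
of~\eqref{BasicInequality} is therefore at most $t+t^2+tR$. The
left-hand side is $D^2+2t(R-1)$, so
\begin{equation}\label{DR}
D^2+tR\leqslant3t+t^2.
\end{equation}
Applying Lemma~\ref{Taylor}(i) to $h=\hat f_n-f$, with
$a=b\,\psi(f)^{-1/5}$ for any $b>0$, gives
\begin{equation}\label{sup}
\psi(f)^{-\frac15}\norm{\hat g_n-g}_\infty
\leqslant\frac D{2b}+\frac{b^{3/2}}4\bigl(1+\sqrt R\bigr).
\end{equation}
If $t\leqslant1$, then \eqref{DR} gives $D\leqslant2\sqrt t$ and
$R\leqslant4$, so with $b=t^{1/5}$ the right-hand side of~\eqref{sup} is
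at most $\frac74t^{3/10}$. If $t>1$, then \eqref{DR} gives
$R\leqslant4t$, and we always have $D\leqslant2$, so with $b=t^{-1/5}$
it is at most $\frac74t^{1/5}$. In both cases it is less than
$2t^{1/4}$.
\end{proof}

\begin{remark}
The growth condition of \citet{CGK} says that $t\rightarrow0$. In that
case we have proved the faster rate $(\log(n)/n)^{3/80}|S_n|^{3/20}$. If
$|S_n|$ is bounded, then \eqref{DR} also holds for $\lambda_n=Cn^{2/3}$
with $C$ sufficiently large, and this penalty gives the rate
$n^{-1/10}$.
\end{remark}

\section{Choosing $l$ and $u$}\label{SupportSection}

The proof of Theorem~\ref{MainTheorem} is complete. However,
\citet{CGK} also discuss supports that increase to $\R$, and in practice
they choose $l$ and $u$ from the data. In this section, we show that the
same argument handles these situations.

Some link between $S_n$ and $f$ is needed: we cannot
replace~\eqref{support} by the sole requirement that $S_n$ increases to
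$\R$. For example, let $X$ and $\epsilon$ be standard normal, and let
$S_n=[-s_n,s_n]$ with $s_n^2=\log\log(n)$. Every density $h$ on $S_n$
has $(h*f_e)(4s_n)\leqslant(2\pi)^{-1/2}\log(n)^{-9/2}$, while
$g(4s_n)=(4\pi)^{-1/2}\log(n)^{-4}$, so no polynomial rate is possible.
It is enough, though, that $\mathcal F_n$ contains a good approximation
to $f$.

\begin{proposition}\label{Extension}
Let $f\in\mathcal H$, and let $f_n\in\mathcal H$ be non-random densities
with $\psi(f_n)\rightarrow\psi(f)$ and
$\tau_n=\norm{f_n-f}_1=O(n^{-1/8})$. Let the $S_n$ be either non-random
sets as before, or bounded intervals that may depend on the data. Then
Theorem~\ref{MainTheorem} holds with~\eqref{support} replaced by the
condition that almost surely $f_n\in\mathcal F_n$ for all sufficiently
large $n$.
\end{proposition}

\begin{proof}
Since $\int_{S_n}f\geqslant1-\tau_n$, we eventually have
$|S_n|\geqslant w$ with $w=1/(2\norm f_\infty)$.

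Suppose first that the $S_n$ are non-random. Define $r_v$ with
$g_n=f_n*f_e$ in place of $g$. The proof of Lemma~\ref{Markov} is
unaffected. Now follow the proof of Proposition~\ref{Basic} with $f_n$
and $g_n$ in place of $f$ and $g$. The only change is that $Y$ does not
have density $g_n$, but since $|r_v-1|\leqslant1$ and
$\norm{g_n-g}_1\leqslant\tau_n$, we have
$\E r_v(Y)\leqslant\int r_vg_n+\tau_n$. Also
$\norm{\hat g_n-g}_1^2\leqslant\norm{\hat g_n-g_n}_1^2+4\tau_n$, because
both norms are at most $2$. Hence \eqref{BasicInequality} holds with
$$8\tau_n+\frac{2\lambda_n}n\bigl(\psi(f_n)-\psi(f)\bigr)$$
added to its right-hand side. This term is $o(t)$, so \eqref{DR} still
holds, and the theorem follows as before.

For random intervals, take as $I_1,\ldots,I_m$ the cells
$[j\delta,(j+1)\delta)$, $j\in\mathbb Z$, that meet $S_n$. Then
\eqref{cells} holds for $n\geqslant8$. Fix a point $x_n$ with
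$f_n(x_n)>0$. For large $n$, our cells form a block of
$m\geqslant wn^{1/3}$ consecutive cells containing $x_n$, and for each
$m$ there are only $m$ such blocks. The bound of Lemma~\ref{Markov}
therefore holds for all these blocks at once, except with probability at
most $\sum_{m\geqslant wn^{1/3}}m(e-1)^{-m}$. This is summable in $n$,
and the rest of the argument is deterministic.
\end{proof}

Taking $f_n=f$ covers every data-dependent interval that contains the
true support. We can also dispense with any assumption on the true
support.

\begin{corollary}
Let $f$ be any twice continuously differentiable density with
$\psi(f)<\infty$, and choose $c$ so that
$p=P(|\epsilon|\leqslant c-1)>0$. If $S_n=[l,u]$ contains
$[\min_iY_i-c,\max_iY_i+c]$, then Theorem~\ref{MainTheorem} holds
without~\eqref{support}.
\end{corollary}

\begin{proof}
Let $a_n$ and $b_n$ be the $n^{-1/2}$ and $1-n^{-1/2}$ quantiles of $X$.
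The probability that $S_n$ fails to contain $[a_n-1,b_n+1]$ is at most
$2(1-pn^{-1/2})^n$, which is summable. Choose smooth functions
$\chi_n:\R\rightarrow[0,1]$, equal to $1$ on $[a_n,b_n]$ and to $0$
outside $[a_n-1,b_n+1]$, with first and second derivatives bounded
uniformly in $n$. Let $f_n=\chi_nf/\int\chi_nf$. Then
$\norm{f_n-f}_1\leqslant4n^{-1/2}$, and almost surely
$f_n\in\mathcal F_n$ for large $n$.

As $f$ is a bounded density, $f\in L^2$, and then $f'\in L^2$
by~\eqref{TaylorFormula} with $s=1$. So $q=f^2+(f')^2+(f'')^2$ is
integrable, and it vanishes almost everywhere on $\{f=0\}$. The finite
measure $q\,dx$ is thus absolutely continuous with respect to the law of
$X$, and by the product rule there is a constant $C$ such that
$$\psi(f-\chi_nf)\leqslant C\int_{\R\setminus[a_n,b_n]}q\rightarrow0.$$
Since $\int\chi_nf\rightarrow1$, we get $\psi(f_n)\rightarrow\psi(f)$,
and Proposition~\ref{Extension} applies.
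\end{proof}

\section{Conclusion}\label{ConclusionSection}

We have derived the consistency theorem of \citet{CGK} from Taylor's
formula and a union bound over step functions. The argument confirms
their expectation that the condition on local maxima is unnecessary. It
also shows that their bound holds however fast the support grows,
although it only tends to zero under their growth condition.

Several questions remain. We chose the step functions for simplicity,
and do not claim that the resulting rates are optimal. As in the
original theorem, we have treated the exact maximiser with a known error
distribution. It would be useful to extend the argument to an error
distribution estimated from a pure error sample, and to the numerical
approximation in which non-negativity is imposed at only finitely many
points.

\end{document}
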